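# Structural Robustness to Noise in Dense Consensus Networks: Second-Order Limits and Large Higman–Sims Blow-Ups as Extremal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazıcıoğlu, Abbas, and Shabbir bounded the structural vulnerability of a consensus network to noise from below in terms of its size $n$ and average degree $k$. They showed that random regular graphs attain this bound to first order when $k$ is proportional to $n$. We study how far both the bound and the construction can be improved. Among simple graphs with $100m$ nodes and average degree $22m$, for all sufficiently large $m$, we prove that the unique most robust network is the Higman–Sims graph with every node replaced by $m$ copies. This graph therefore uniquely minimizes the Kirchhoff index, and we show that it also uniquely maximizes the number of spanning trees. Among regular graphs, both statements hold for every $m\ge1$. For integer $k$ and $n/k$ tending to any fixed $\alpha\ge2$, we determine the coefficient of the second-order term of the least vulnerability to within $\mathcal O(1/\alpha)$, and we show that random regular graphs typically miss it.

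## I. Introduction

In a consensus network, each node moves toward the states of its neighbors while noise drives the nodes apart. The resulting steady state variance is determined by the Laplacian eigenvalues [2]–[4]. Yazıcıoğlu, Abbas, and Shabbir [1] defined the *structural vulnerability* $\mathcal H^*(\mathcal G)$ as the least such variance over edge weights in $(0,1]$. They proved that a connected graph with $n$ nodes and average degree $k$ satisfies

$$\mathcal H^*(\mathcal G)\ge\frac{(n-1)^2}{2kn^2}.\tag{1}$$

They then considered networks that stay within a constant factor of the complete graph's vulnerability, so that $k$ is proportional to $n$. In this regime, they showed that random $k$-regular graphs attain (1) up to a factor $1+o(1)$.

This paper asks which networks are actually the best in that regime. Since (1) is correct to first order, the answer depends on the quantity $\Phi$ defined by

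$$\mathcal H^*(\mathcal G)=\frac{n-2+\Phi(\mathcal G)}{2nk}.\tag{2}$$

In these terms, (1) says that $\Phi\ge1/n$. Our contributions are the following.

- For $n=100m$, $k=22m$, and sufficiently large $m$, the least value of $\Phi$ over all connected simple graphs is exactly $17/6$. Only the balanced blow-up of the Higman–Sims graph attains it, and this graph also has strictly the most spanning trees (Theorem III.7). The threshold for $m$ is not explicit.
- Among regular graphs, the same conclusions hold for every $m\ge1$ (Theorem III.4). The proof is an explicit inequality that can be checked by hand.
- For integer $k$ with $n/k\to\alpha\ge2$, the least value of $\Phi$ is asymptotically between $\alpha-2+1/\alpha$ and $\alpha-2+\min\{1/2,C/\alpha\}$, where $C$ is an absolute constant. Random regular graphs give $\alpha-1$ (Theorem III.2).

Minimizing $\mathcal H^*$ and maximizing the number of spanning trees are the A- and D-optimality problems for block designs with blocks of size two [6]. Cheng [7] proved that regular complete multipartite graphs are optimal. Further families with the most spanning trees were obtained from Laplacian moments in [8], [9]. Johnson and Walters [5] studied the least Kirchhoff index at bounded average degree. We know of no earlier infinite family of exact optimizers, for either problem, whose edge density tends to a limit strictly between $0$ and $1/2$. A recent preprint [10] states that graphs with the most spanning trees are almost regular. We do not use it, but together with Theorem III.4 it would remove the restriction on $m$ for spanning trees.

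The work closest to our method is due to Razborov. He bounded the least number of common neighbors of nonadjacent nodes in regular triangle-free graphs, with equality for the Higman–Sims graph [11]. He also determined the least 4-cycle density of triangle-free graphs at edge density $5/16$, where the Clebsch graph is extremal [12]. Our problem requires control of the whole spectrum, and it allows triangles. The square that we expand comes from the Krein equality for the Higman–Sims graph [13]. We also borrow polynomial interpolation as used in energy minimization [14], and the stability method [15].

Section II collects the preliminaries, and Section III contains the main results. Section IV compares several constructions numerically. Section V concludes.

## II. Preliminaries

### A. Notation

We write $I$, $J$, and $\mathbf 1$ for the identity matrix, the all-ones matrix, and the all-ones vector. For a matrix $F$, we write $F_x$ for its column $x$, $\|F\|_2$ for its Frobenius norm, and $|F|$ for the sum of the absolute values of its entries. For real $u$, let $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

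### B. Graph Theory Basics

All graphs are simple and undirected. A graph $\mathcal G$ has $n$ nodes, adjacency matrix $A$, Laplacian $L$, neighborhoods $\mathcal N_x$, degrees $d_x$, and average degree $k$. We put

$$\delta_x=d_x-k,\qquad D=\sum_x\delta_x^2 .$$

The *Higman–Sims graph* is triangle-free and 22-regular on 100 nodes, and any two distinct nonadjacent nodes have six common neighbors. It is the only graph with these properties [17]. Its adjacency matrix $B$ has eigenvalues $22$, $2$, $-8$ with multiplicities $1$, $77$, $22$. Any three distinct, pairwise nonadjacent nodes have exactly two common neighbors [16].

Its only independent sets with at least 22 nodes are the neighborhoods. To see this, take an independent set of 22 nodes, and let $n_v$ be the number of neighbors in it of an outside node $v$. The counts above determine $\sum_v n_v^j$ for $j=0,1,2,3$, so these sums are the same as for a neighborhood. Hence $\sum_v(n_v-6)^2(22-n_v)=0$. Since $\sum_vn_v=484>6\cdot78$, some $n_v$ equals 22. Finally, every neighborhood is a maximal independent set.

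A *blow-up* replaces each node by an independent class of nodes and each edge by a complete bipartite graph. We write $\mathcal B_m$ for the *balanced* blow-up of the Higman–Sims graph, with classes of size $m$.

We use the Motzkin–Straus inequality [18]: a graph with independence number $a$ satisfies $h^{\mathsf T}(I+A)h\ge(\mathbf 1^{\mathsf T}h)^2/a$ for all $h\ge0$.

### C. Consensus Networks

Consider the dynamics $\dot{\mathbf x}=-\tilde L\mathbf x+\boldsymbol\xi$, where $\tilde L$ is a weighted Laplacian of a connected graph $\mathcal G$ and $\boldsymbol\xi$ is white noise with unit covariance. The least expected steady state population variance over weights in $(0,1]$ is [1, Lemma III.1]

$$\mathcal H^*(\mathcal G)=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_i(L)}.$$

This is the Kirchhoff index divided by $2n^2$.

Let $P=I-L/k$ have eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge1-n/k$. Taking traces gives

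$$\sum_{i\ge2}\mu_i=-1,\qquad\sum_{i\ge2}\mu_i^2=\frac nk-1+\frac D{k^2}.\tag{3}$$

For $0<z\le1$, define

$$\Phi_z(\mathcal G)=\sum_{i\ge2}\frac{\mu_i^2}{1-z\mu_i}.$$

By (3), equation (2) holds with $\Phi=\Phi_1$. By the matrix-tree theorem, the number $\mathrm{sp}(\mathcal G)$ of spanning trees satisfies

$$\log\big(n\,\mathrm{sp}(\mathcal G)\big)=(n-1)\log k+1-\int_0^1z\,\Phi_z(\mathcal G)\,dz .$$

Both problems therefore ask to minimize

$$\bar\Phi=\int\Phi_z\,d\pi(z)=\sum_{i\ge2}\mu_i^2\chi(\mu_i),\qquad\chi(\mu)=\int\frac{d\pi(z)}{1-z\mu},$$

where $\pi$ is either the unit mass at $1$ or the measure $2z\,dz$ on $(0,1]$. In both cases $\chi$ is continuous and increasing, tends to infinity as $\mu\to1$, and is at least $k/n$ on $[1-n/k,1)$.

## III. Main Results

### A. Second-Order Limits for Dense Networks

We first show that irregular degrees do not help asymptotically.

**Lemma III.1.** *Consider a sequence of connected graphs $\mathcal G$ with $n\to\infty$, integer average degree $k$, $n/k\to\alpha<\infty$, and $\bar\Phi(\mathcal G)=\mathcal O(1)$. For large $n$, there is a connected $k$-regular graph $\mathcal G'$ that differs from $\mathcal G$ in $\mathcal O(n^{3/2})$ pairs and satisfies*

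$$\bar\Phi(\mathcal G)\ge\bar\Phi(\mathcal G')+\frac D{nk}-o(1).$$

*Proof.* By (3), $\bar\Phi(\mathcal G)\ge D/(nk)$. Hence $D=\mathcal O(n^2)$ and $\sum_x|\delta_x|=\mathcal O(n^{3/2})$. If $d_x>k>d_y$, then $x$ has a neighbor $w\ne y$ that is not adjacent to $y$, and we replace the edge $xw$ by $yw$. After $\frac12\sum_x|\delta_x|$ such moves, we reach a $k$-regular graph $\mathcal G'$.

Let $P'$ be its matrix, and let $Y=-\operatorname{diag}(\delta)/k$. Then $\|P-P'-Y\|_2=o(1)$, and both $\|P'\|_2$ and $\|Y\|_2$ are bounded. Moreover, $\operatorname{tr}(P'Y)=0$ and $\|P'Y\|_2^2=D/k^3=o(1)$. Therefore, for each fixed $j\ge2$,

$$\operatorname{tr}P^j=\operatorname{tr}P'^j+\operatorname{tr}Y^j+o(1).$$

By the Weierstrass approximation theorem, the same relation holds with $\mu^j$ replaced by $\mu^2\chi_K(\mu)$, where $\chi_K=\min\{\chi,K\}$ for a constant $K\ge1$. Cancelling the top eigenvalues of $P$ and $P'$ gives

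$$\bar\Phi(\mathcal G)\ge\sum_{i\ge2}\mu_i'^2\chi_K(\mu_i')+\frac D{nk}-o(1).$$

The left side is bounded. If $K$ is large enough, this forces $\chi(\mu_i')<K$ for all $i\ge2$. So $\mathcal G'$ is connected, and the sum equals $\bar\Phi(\mathcal G')$. ∎

**Theorem III.2.** *There is an absolute constant $C$ with the following property. Fix $\alpha\ge2$, and let $k=k(n)$ be integers with $nk$ even and $n/k\to\alpha$. Over connected graphs with $n$ nodes and average degree $k$,*

$$\alpha-2+\frac1\alpha-o(1)\le\min\Phi\le\alpha-2+\min\Big\{\frac12,\frac C\alpha\Big\}+o(1).$$

*For a random $k$-regular graph, $\Phi\to\alpha-1$ in probability.*

*Proof.* (Upper bound:) Take a connected $k_0$-regular graph on $n_0\le\alpha k_0$ nodes, with adjacency eigenvalues $k_0$ and $k_0\nu_i$, $i\ge2$. Blow it up to $n$ nodes with almost equal classes, and keep each edge independently with probability $n_0/(\alpha k_0)$. With high probability, all degrees are $k+o(n)$, and the adjacency matrix is within $o(n)$ of its expectation in operator norm. Correct the number of edges and apply the moves in Lemma III.1. This changes $o(n^2)$ pairs and gives a $k$-regular graph.

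Apart from $\mu_1$, its eigenvalues are $\nu_i+o(1)$ together with eigenvalues that are uniformly $o(1)$. By (3),

$$\Phi=\frac nk-1+\sum_{i\ge2}\frac{\mu_i^3}{1-\mu_i}=\alpha-1+\sum_{i\ge2}\frac{\nu_i^3}{1-\nu_i}+o(1).\tag{4}$$

Starting from a single edge gives $\alpha-3/2$.

For any triangle-free starting graph, $\sum\nu_i^3=-1$, so the last sum in (4) equals $-1+\sum\nu_i^4/(1-\nu_i)$. For every large $j$ not divisible by 3, Alon [19] constructed a regular triangle-free graph with $n_0/k_0$ of order $2^j$ and $\max|\nu_i|=\mathcal O(2^{-j})$. For these graphs, $\sum\nu_i^4/(1-\nu_i)=\mathcal O(2^{-j})$. Taking the largest admissible $j$ proves the bound for large $\alpha$, and increasing $C$ covers the other values.

(Lower bound:) By Lemma III.1, it suffices to consider regular graphs. For these, $\sum_{i\ge2}\mu_i^3\ge-1$ because $\operatorname{tr}A^3\ge0$. The Cauchy–Schwarz inequality gives

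$$\Phi\ge\frac{\big(\sum_{i\ge2}\mu_i^2\big)^2}{\sum_{i\ge2}\mu_i^2(1-\mu_i)}\ge\frac{(n/k-1)^2}{n/k}.$$

(Random graphs:) With high probability, $\max_{i\ge2}|\mu_i|=\mathcal O(k^{-1/2})$, by [20] applied to the graph or its complement. The claim follows from the first equality in (4). ∎

### B. A Sharp Limit for Regular Networks of Density 11/50

We now close the gap in Theorem III.2 at $\alpha=50/11$. Throughout this subsection, $\mathcal G$ is $k$-regular with $n=\alpha k$, and

$$\alpha=\tfrac{50}{11},\quad r=\tfrac1{11},\quad s=-\tfrac4{11},\quad\gamma=-r-s=\tfrac3{11},\quad b=-rs=\tfrac4{121},\quad\theta=\tfrac{145}{176}.$$

For $\mathcal B_m$, the nonzero $\mu_i$ with $i\ge2$ are $r$ (77 times) and $s$ (22 times). So $\Phi_z(\mathcal B_m)$ equals

$$\Phi_z^*=\frac7{11-z}+\frac{32}{11+4z},\qquad\Phi_1^*=\frac{17}6 .$$

For nodes $x,y,w$, not necessarily distinct, let $a_{xy}=A_{xy}$ and $\bar a_{xy}=1-a_{xy}$. Define

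$$c_{xy}=\frac{|\mathcal N_x\cap\mathcal N_y|}k,\qquad\tau_{xy}=a_{xy}c_{xy},\qquad e_{xy}=\bar a_{xy}(c_{xy}-\gamma)\in\big[-\tfrac3{11},\tfrac8{11}\big],$$

$$T=\frac{|\mathcal N_x\cap\mathcal N_y\cap\mathcal N_w|}k,\quad\iota=\bar a_{xy}\bar a_{xw}\bar a_{yw},\quad S=e_{xy}+e_{xw}+e_{yw},\quad\ell=\frac1{11}+\frac S4 .$$

For a function of two nodes, $\langle\cdot\rangle$ denotes its sum over ordered pairs divided by $nk$. For a function of three nodes, it denotes the sum over ordered triples divided by $nk^2$. Put

$$t=\langle\tau\rangle,\quad V=\langle e^2\rangle,\quad\epsilon=V-\tfrac{32}{1331},\quad\Sigma=\langle e^2(1-c)\rangle,\quad\kappa=\langle e_{xy}e_{xw}a_{yw}\rangle .$$

In $\mathcal B_m$, we have $e=8/11$ within a class and $e=0$ elsewhere, so $t=\epsilon=\Sigma=\kappa=0$. Moreover, $T=\ell$ on every independent triple of $\mathcal B_m$ that does not lie in a single class. The next lemma exploits this relation.

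**Lemma III.3.** *Every $k$-regular graph with $n=50k/11$ nodes satisfies*

$$\theta\epsilon\ge\tfrac{35}{32}\Sigma+\tfrac38\kappa+\tfrac{28}{121}t-\tfrac{11}8\langle\tau^2\rangle+\big\langle(1-\iota)\,T\,(\tfrac{105}{121}T-2\ell)\big\rangle.\tag{5}$$

*Proof.* Let $t_x=\frac1k\sum_y\tau_{xy}$. Regularity gives $\langle c\rangle=1$, $\langle\bar a\rangle=\alpha-1$, and

$$\begin{aligned}
\tfrac1k\textstyle\sum_ye_{xy}&=b-t_x, &\tfrac1k\textstyle\sum_w\bar a_{xw}\bar a_{yw}&=\alpha-2+c_{xy},\\
\tfrac1k\textstyle\sum_wT&=c_{xy}, &\tfrac1k\textstyle\sum_w\bar a_{xw}a_{yw}&=1-c_{xy}.
\end{aligned}\tag{6}$$

We bound $Q=\langle\iota(T-\ell)^2\rangle$ from both sides.

(Upper bound:) Counting homomorphic copies of $K_{2,3}$ in two ways gives $\langle T^2\rangle=\langle c^3\rangle$. Together with (6), this yields

$$\begin{aligned}
\langle T^2\rangle&=\langle\tau^3\rangle+\gamma^3(\alpha-1)+3\gamma^2(b-t)+(1+2\gamma)V-\Sigma,\\
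\langle T\ell\rangle&=\tfrac1{11}+\tfrac34\big(V+\gamma(b-t)\big),\\
\langle\iota\rangle&=(\alpha-1)(\alpha-2)+1-t,\\
\langle\iota e_{xy}\rangle&=V+(\alpha-2+\gamma)(b-t),\\
\langle\iota e_{xy}^2\rangle&=(\alpha-1)V-\Sigma,\\
\langle\iota e_{xy}e_{xw}\rangle&=\tfrac1n\textstyle\sum_x(b-t_x)^2-\kappa\le b^2-2bt+\langle\tau^2\rangle-\kappa .
\end{aligned}$$

The last step is the Cauchy–Schwarz inequality on each neighborhood. By symmetry,

$$\langle\iota\ell^2\rangle=\tfrac1{121}\langle\iota\rangle+\tfrac3{22}\langle\iota e_{xy}\rangle+\tfrac3{16}\langle\iota e_{xy}^2\rangle+\tfrac38\langle\iota e_{xy}e_{xw}\rangle .$$

Substitute these into $Q=\langle T^2\rangle-2\langle T\ell\rangle+\langle\iota\ell^2\rangle-\langle(1-\iota)T(T-2\ell)\rangle$ and use $\tau^3\le\tau^2$. We obtain

$$Q\le-\tfrac{294}{11^4}+\tfrac{149}{176}V-\tfrac{19}{16}\Sigma-\tfrac38\kappa-\tfrac{28}{121}t+\tfrac{11}8\langle\tau^2\rangle-\langle(1-\iota)T(T-2\ell)\rangle.\tag{7}$$

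(Lower bound:) Let

$$g_{xy}=\tfrac4{11}\,\bar a_{xy}\big(1-\tfrac{33}8(1-c_{xy})\big)^+ .$$

Suppose that $g_{xy}g_{xw}>0$, and put $u=2-c_{xy}-c_{xw}$. Then $T\ge1-u$ and $\ell\le\frac7{11}-\frac u4$. By the AM–GM inequality,

$$\sqrt{g_{xy}g_{xw}}\le\tfrac4{11}-\tfrac34u\le\min\{T-\ell,\ \tfrac4{11}T\}.$$

Consequently,

$$Q+\tfrac{16}{121}\langle(1-\iota)T^2\rangle\ge\langle g_{xy}g_{xw}\rangle\ge\langle g\rangle^2\ge\tfrac4{121}\langle g\rangle-\tfrac4{11^4}.$$

Since $e^2\le\frac{64}{121}\bar a$, we have $\frac4{121}g\ge\frac1{44}e^2\big(1-\frac{33}8(1-c)\big)$ entrywise. Hence

$$Q+\tfrac{16}{121}\langle(1-\iota)T^2\rangle\ge\tfrac1{44}V-\tfrac3{32}\Sigma-\tfrac4{11^4}.\tag{8}$$

Combining (7) and (8) gives (5), because $\frac{149}{176}-\frac1{44}=\theta$ and $\theta\cdot\frac{32}{1331}=\frac{290}{11^4}$. ∎

**Theorem III.4.** *For every connected $k$-regular graph $\mathcal G$ with $n=50k/11$ nodes and every $z\in(0,1]$,*

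$$\Phi_z(\mathcal G)\ge\Phi_z^*+\frac{z^2}{50}(t+\Sigma).\tag{9}$$

*Moreover, $\Phi_z(\mathcal G)=\Phi_z^*$ if and only if $\mathcal G$ is a balanced blow-up of the Higman–Sims graph. In particular, for every $m\ge1$, $\mathcal B_m$ uniquely minimizes $\mathcal H^*$ and uniquely maximizes $\mathrm{sp}$ among connected $22m$-regular graphs with $100m$ nodes.*

*Proof.* (Interpolation:) Let $q(\mu)=(\mu-r)(\mu-s)=\mu^2+\gamma\mu-b$ and $\Lambda=1+\gamma z-bz^2$. From the factorization $\Lambda-z^2q(\mu)=(1-z\mu)(1+z\mu+z\gamma)$, we get

$$\frac{\Lambda^2}{1-z\mu}=C_z+z(1-2bz^2)\mu+z^2(\mu+\gamma)^2+z^3\mu(\mu+\gamma)^2+\frac{z^4q(\mu)^2}{1-z\mu},\tag{10}$$

where $C_z$ does not depend on $\mu$.

Consider the matrices $f=\tau+e=kP(P+\gamma I)-\gamma J$ and $\Delta=fP-bA$. On $\mathbf 1^\perp$, their eigenvalues are $k\mu_i(\mu_i+\gamma)$ and $k\mu_iq(\mu_i)$. On $\mathbf 1$, they are $kb$ and $0$. With sums over $i\ge2$, we therefore have $\sum\mu_i^2=\alpha-1$ and

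$$\begin{aligned}
\textstyle\sum\mu_i^3&=\alpha t-1, &\textstyle\sum\mu_i^2(\mu_i+\gamma)^2&=\alpha(V+\langle\tau^2\rangle)-b^2,\\
\textstyle\sum\mu_i^2q(\mu_i)^2&=\alpha\langle\Delta^2\rangle, &\textstyle\sum\mu_i^3(\mu_i+\gamma)^2&=\alpha\langle f_{xy}f_{xw}a_{yw}\rangle-b^2,
\end{aligned}$$

where squares inside brackets are entrywise. Since $\tau\ge0$, the last bracket is at least $\kappa+2\zeta$, where $\zeta=\langle\tau_{xy}e_{xw}a_{yw}\rangle$.

Multiply (10) by $\mu_i^2$, sum over $i\ge2$, and subtract the same identity for $\mathcal B_1$. Using $1-z\mu_i\le2$, we obtain

$$\frac{\Lambda^2}{\alpha z^2}(\Phi_z-\Phi_z^*)\ge\Big(\frac1z-2bz\Big)t+\epsilon+\langle\tau^2\rangle+z\kappa+2z\zeta+\frac{z^2}2\langle\Delta^2\rangle .$$

Multiply this by $\theta$ and apply (5). We have $\frac1z-2bz\ge(1-z)+(1-2b)$, $\theta(1-2b)+\frac{28}{121}>1$, and $\frac\theta2>\frac25$. Thus

$$\frac{\theta\Lambda^2}{\alpha z^2}(\Phi_z-\Phi_z^*)\ge U_1+U_2,\tag{11}$$

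where

$$\begin{aligned}
U_1&=\tfrac{35}{32}\Sigma+\big(\tfrac38+\theta z\big)\kappa+\tfrac25z^2\langle\Delta^2\rangle,\\
U_2&=\big(1+\theta(1-z)\big)t-\tfrac{97}{176}\langle\tau^2\rangle+2\theta z\zeta+\big\langle(1-\iota)T(\tfrac{105}{121}T-2\ell)\big\rangle .
\end{aligned}$$

(The term $U_1$:) Put

$$\Sigma^\pm=\langle(e^\pm)^2(1-c)\rangle,\quad\kappa^{+-}=\langle e^+_{xy}e^-_{xw}a_{yw}\rangle,\quad\kappa^{--}=\langle e^-_{xy}e^-_{xw}a_{yw}\rangle .$$

Then $\Sigma=\Sigma^++\Sigma^-$ and $\kappa\ge\kappa^{--}-2\kappa^{+-}$. Completing a square gives, entrywise,

$$\tfrac25z^2\Delta^2\ge\tfrac z2e^-\Delta-\tfrac5{32}(e^-)^2 .$$

Since $e^-$ vanishes on edges and $f\ge e$, we have $\langle e^-\Delta\rangle\ge\kappa^{+-}-\kappa^{--}$. Since $1-c\ge\frac8{11}$ wherever $e^->0$, we have $\langle(e^-)^2\rangle\le\frac{11}8\Sigma^-$. After substitution, the coefficient of $\kappa^{--}$ is positive, and that of $\kappa^{+-}$ is $-(\frac34+2\theta z-\frac z2)\ge-\frac{19}{10}$. So

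$$U_1\ge\tfrac{35}{32}\Sigma^++\tfrac{225}{256}\Sigma^--\tfrac{19}{10}\kappa^{+-}.$$

By the AM–GM inequality,

$$e^+_{xy}e^-_{xw}\le\tfrac59(e^+_{xy})^2\bar a_{xw}+\tfrac9{20}(e^-_{xw})^2\bar a_{xy}.$$

Hence (6) gives $\kappa^{+-}\le\frac59\Sigma^++\frac9{20}\Sigma^-$, and it follows that $U_1\ge\Sigma/50$.

(The term $U_2$:) Let $j=a_{xy}+a_{xw}+a_{yw}$. Double counting and symmetry give

$$\begin{aligned}
t&=\langle Ta_{xy}\rangle=\tfrac13\langle Tj\rangle,\\
\langle\tau^2\rangle&=\langle Ta_{xy}a_{xw}\rangle=\tfrac16\langle Tj(j-1)\rangle,\\
\zeta&=\langle Ta_{xy}e_{xw}\rangle=\tfrac16\langle TjS\rangle .
\end{aligned}$$

Therefore $U_2=\langle(1-\iota)TW\rangle$, where

$$W=\tfrac j3\big(1+\theta(1-z)\big)-\tfrac{97}{176}\cdot\tfrac{j(j-1)}6+\big(\tfrac{\theta zj}3-\tfrac12\big)S-\tfrac2{11}+\tfrac{105}{121}T .$$

There are three cases.

- If $j=1$, with edge $yw$, then $c_{xy}+c_{xw}\le1+T$ gives $S\le\frac5{11}+T$. The coefficient of $S$ lies in $[-\frac12,0)$. So $W\ge\frac13-\frac2{11}-\frac5{22}+\frac{5\theta}{33}>\frac1{24}$.
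- If $j=2$, then $-\frac3{11}\le S\le\frac8{11}$. The terms containing $z$ sum to $\frac{2\theta}3\big((1-z)(1-S)+S\big)\ge\frac{2\theta}3S$. So $W\ge\frac23-\frac{97}{528}-\frac2{11}-\frac3{11}\big(\frac{2\theta}3-\frac12\big)>\frac14$.
- If $j=3$, then $S=0$. So $W\ge1-\frac{97}{176}-\frac2{11}>\frac14$.

In every case $W\ge j/24$, so $U_2\ge t/8$. Since $\theta\Lambda^2<\alpha$, (11) implies (9).

(Equality:) If $\Phi_z=\Phi_z^*$, then $t=\Sigma=0$. So $\mathcal G$ is triangle-free, and nonadjacent nodes have $c\in\{\gamma,1\}$. The relation $c_{xy}=1$ means $\mathcal N_x=\mathcal N_y$. By the first identity in (6), each class of this relation has $kb/(1-\gamma)=k/22=n/100$ nodes. The quotient graph has the defining properties of the Higman–Sims graph, so $\mathcal G$ is its balanced blow-up. ∎

**Remark 1.** For triangle-free $\mathcal G$, inequality (5) and the bound $|\kappa|\le\Sigma$ give $\theta\epsilon\ge\frac{23}{32}\Sigma$. Hence $\operatorname{tr}A^4\ge\frac{37}{121}nk^3$, with equality only for $\mathcal B_m$. This solves the 4-cycle problem of [12] at density $11/50$ within the class of regular graphs.

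### C. Extremal Networks with Arbitrary Degrees

To drop the regularity assumption, we show that nearly optimal graphs are close to $\mathcal B_m$, and then that $\mathcal B_m$ beats every graph close to it. In this subsection, $n=100m\to\infty$, $k=22m$, and $\bar\Phi^*=\bar\Phi(\mathcal B_m)$, which does not depend on $m$.

**Lemma III.5.** *A $k$-regular graph with $t+\Sigma=o(1)$ differs in $o(n^2)$ pairs from a copy of $\mathcal B_m$.*

*Proof.* We use standard facts about graph limits [21]. It suffices to treat a subsequence that converges to a graphon $\mathcal W$, which is regular of degree $1/\alpha$. Put $c(x,y)=\alpha\int\mathcal W(x,v)\mathcal W(y,v)\,dv$. Both $t$ and $\Sigma$ are fixed linear combinations of homomorphism densities. Hence, almost everywhere,

$$\mathcal Wc=0,\qquad(1-\mathcal W)(c-\gamma)^2(1-c)=0 .$$

Where $\mathcal W<1$, we have $c\in\{\gamma,1\}$, and so $\mathcal W=0$. Thus $\mathcal W$ takes only the values $0$ and $1$. The equality argument of Theorem III.4 now shows that $\mathcal W$ is the step function of the Higman–Sims graph, with 100 equal steps. Convergence in cut distance to a $\{0,1\}$-valued step function implies convergence in edit distance. ∎

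**Lemma III.6.** *Suppose that a connected graph $\mathcal G$ has average degree $k$, satisfies $D=o(n^2)$, and differs in $o(n^2)$ pairs from a copy of $\mathcal B_m$. For large $m$, either $\mathcal G\cong\mathcal B_m$ or $\bar\Phi(\mathcal G)>\bar\Phi^*$.*

*Proof.* Let $A_*$ be the adjacency matrix of a copy of $\mathcal B_m$ closest to $\mathcal G$. Put $F=A-A_*$ and assume $F\ne0$. Let

$$N=|F|+D=o(n^2),\qquad E=F-\operatorname{diag}(\delta)=kP-A_* .$$

Then $E\mathbf 1=0$, $\operatorname{tr}E=0$, $\|E\|_2^2=N$, and $|E|\le2|F|$.

(Expansion:) Let $P_0=A_*/k-J/n$ and $R=(I-zP_0)^{-1}$. The trace of $(I-zP_0-zE/k)^{-1}$ is $n-z+z^2\Phi_z(\mathcal G)$. The resolvent expansion therefore gives, uniformly in $z$,

$$k^2(\Phi_z-\Phi_z^*)=\frac kz\operatorname{tr}(R^2E)+\operatorname{tr}(R^2ERE)+\mathcal O(N^{3/2}/k).$$

Put $M_z=R^2+R-2I$, so that $R^2-I=zP_0(M_z+2I)$. The matrices $R-I$, $R^2-I$, and $M_z$ are constant on pairs of classes and have entries $\mathcal O(1/n)$. By strong regularity, $A_*M_z$ has a constant diagonal. Also, $2\operatorname{tr}(A_*F)=-|F|$, because $A$ and $A_*$ have equally many edges. Hence

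$$\frac kz\operatorname{tr}(R^2E)=\operatorname{tr}(A_*M_zF)-|F| .$$

Since $\max_x|\delta_x|=o(n)$, we also have

$$\operatorname{tr}(R^2ERE)=N+\operatorname{tr}(M_zE^2)+\mathcal O(|F|^2/n^2)=N+\operatorname{tr}(FM_zF)+o(N).$$

Integrating over $\pi$, with $M=\int M_z\,d\pi$, gives

$$k^2(\bar\Phi-\bar\Phi^*)=D+\operatorname{tr}(A_*MF)+\operatorname{tr}(FMF)+o(N).\tag{12}$$

(The matrix $M$:) We have $M=\omega(P_0)$, where

$$\omega(\mu)=\int\big[(1-z\mu)^{-2}+(1-z\mu)^{-1}-2\big]\,d\pi(z).$$

Let $\omega_0+\omega_1\mu$ be the line that agrees with $\omega$ at $r$ and $s$. We claim that

$$0<22\,\omega_0<\omega_1.\tag{13}$$

The first inequality holds because $\omega$ is strictly convex and $\omega(0)=0$. For the second, note that $10(\omega_0-\omega_1/22)=7\omega(r)+3\omega(s)$. The integrand of this expression is convex in $z$, vanishes at $z=0$, and equals $7\cdot\frac{31}{100}-3\cdot\frac{164}{225}=-\frac1{60}$ at $z=1$. So it is negative on $(0,1]$, which proves (13).

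Up to a constant multiple of $J$, the matrix $A_*M$ equals $\omega_0A_*+\omega_1A_*^2/k$. The latter has entries $\omega_0$ on the edges of $A_*$, and entries at least $\gamma\omega_1>\omega_0$ elsewhere. So there are constants $\lambda$ and $\sigma>0$ such that the entries of $A_*M+\lambda J$ are at most $-\sigma$ on these edges and at least $\sigma$ elsewhere.

If $v\in\mathbb R^n$ has class averages $h\in\mathbb R^{100}$, then $v^{\mathsf T}Mv=m\,\phi(h)$, where

$$\phi(h)=\omega_0h^{\mathsf T}h+\tfrac{\omega_1}{22}h^{\mathsf T}Bh-\tfrac{\omega_0+\omega_1}{100}(\mathbf 1^{\mathsf T}h)^2 .$$

All columns $B_i$ give the same value $\phi^*$. On the polytope $\Omega=\{h\in[0,1]^{100}:\mathbf 1^{\mathsf T}h=22\}$, the Motzkin–Straus inequality gives

$$\phi(h)-\phi^*=\omega_0\big(h^{\mathsf T}(I+B)h-22\big)+\big(\tfrac{\omega_1}{22}-\omega_0\big)h^{\mathsf T}Bh\ge\big(\tfrac{\omega_1}{22}-\omega_0\big)h^{\mathsf T}Bh .$$

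Let $\rho(h)=\min_i\|h-B_i\|_1$. By Section II-B, the only zeros of $h^{\mathsf T}Bh$ on $\Omega$ are the columns $B_i$. Expanding around the nearest column gives $h^{\mathsf T}Bh\ge6\rho-\rho^2$, since $B^2$ vanishes on edges and is at least 6 elsewhere. By compactness and (13), after decreasing $\sigma$ if necessary,

$$\phi(h)-\phi^*\ge\sigma\rho(h)\qquad(h\in\Omega).\tag{14}$$

(Exceptional nodes:) Let $\eta=(|F|/n^2)^{1/4}=o(1)$ and $X=\{x:|F_x|>\eta n\}$. Then

$$|X|^2\le\eta^2|F|=o(N),\qquad\sum_{x\in X}|\delta_x|\le\sqrt{|X|D}=o(N).$$

Let $F^0$ be $F$ with the rows and columns in $X$ set to zero. The entries of $F$ sum to zero, so

$$\begin{aligned}
\operatorname{tr}(A_*MF)&=\operatorname{tr}\big((A_*M+\lambda J)F\big)\\
&\ge\sigma|F^0|+2\sum_{x\in X}\big((A_*)_x^{\mathsf T}MF_x+\lambda\delta_x\big)-\mathcal O(|X|^2).
\end{aligned}$$

Also,

$$\operatorname{tr}(FMF)=\sum_{x\in X}F_x^{\mathsf T}MF_x+\mathcal O(\eta|F|).$$

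Let $h_x$ be the vector of class averages of $A_x$. Then

$$2(A_*)_x^{\mathsf T}MF_x+F_x^{\mathsf T}MF_x=m\big(\phi(h_x)-\phi^*\big).$$

The vector $h_x$ lies within $\ell_1$-distance $|\delta_x|/m$ of $\Omega$, and both $\phi$ and $\rho$ are Lipschitz on the unit cube. So (12) and (14) give

$$k^2(\bar\Phi-\bar\Phi^*)\ge\min\{1,\sigma\}\,Z-o(N),\qquad Z=D+|F^0|+m\sum_{x\in X}\rho(h_x).\tag{15}$$

(Comparing $Z$ with $N$:) Move each $x\in X$ to a class $i$ that attains $\rho(h_x)$. This defines a blow-up with class sizes $m+\beta_i\ge m/2$, which differs from $\mathcal G$ in $\mathcal O(Z)+o(N)$ pairs. Its nodes in class $i$ have degree $k+(B\beta)_i$. Since the $\delta_x$ are integers, $\sum_x|\delta_x|\le D$. Comparing degrees in the two graphs gives

$$m\|B\beta\|_1=\mathcal O(Z)+o(N).$$

As $B$ is invertible, the same bound holds for $n\|\beta\|_1$. Rebalancing the classes therefore produces a copy of $\mathcal B_m$ within $\mathcal O(Z)+o(N)$ pairs of $\mathcal G$. By the choice of $A_*$, we get $|F|=\mathcal O(Z)+o(N)$, and hence $N=\mathcal O(Z)$. The right side of (15) is thus positive for large $m$. ∎

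**Theorem III.7.** *There is an $m_0$ such that the following holds for all $m\ge m_0$. Every connected simple graph $\mathcal G$ with $n=100m$ nodes and average degree $k=22m$ satisfies*

$$\mathcal H^*(\mathcal G)\ge\frac{n+5/6}{2nk},\qquad\mathrm{sp}(\mathcal G)\le\frac{k^{n-1}}n\Big(\frac{10}{11}\Big)^{77}\Big(\frac{15}{11}\Big)^{22}.$$

*Each inequality is an equality if and only if $\mathcal G\cong\mathcal B_m$.*

*Proof.* The right sides are the values for $\mathcal B_m$. Suppose that, for one of the two measures $\pi$ and infinitely many $m$, some $\mathcal G\not\cong\mathcal B_m$ has $\bar\Phi(\mathcal G)\le\bar\Phi^*$. Let $\mathcal G'$ be given by Lemma III.1. Integrating (9) gives

$$\bar\Phi^*\ge\bar\Phi(\mathcal G)\ge\bar\Phi^*+\frac{t(\mathcal G')+\Sigma(\mathcal G')}{50}\int z^2\,d\pi+\frac D{nk}-o(1).$$

Hence $D=o(n^2)$ and $t(\mathcal G')+\Sigma(\mathcal G')=o(1)$. By Lemma III.5, $\mathcal G'$ differs in $o(n^2)$ pairs from a copy of $\mathcal B_m$, and therefore so does $\mathcal G$. This contradicts Lemma III.6. ∎

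For these sizes, Theorem III.7 replaces (1) by the best possible bound and identifies the only network that attains it.

## IV. Numerical Comparison

Table I lists the limiting value of $\Phi$ at edge density $11/50$. The entries are computed from the formulas above, without simulation. The two thinned blow-ups use (4). The Clebsch graph is 5-regular on 16 nodes, and its other eigenvalues are $1$ and $-3$, with multiplicities 10 and 5.

| Bound or network | Limit of $\Phi$ |
|---|---|
| Lower bound (1), from [1] | $0$ |
| Lower bound of Theorem III.2 | $1521/550\approx2.765$ |
| **Higman–Sims blow-up (optimal)** | $17/6\approx2.833$ |
| Thinned Clebsch blow-up | $1307/440\approx2.970$ |
| Thinned complete bipartite graph | $67/22\approx3.045$ |
| Random regular graph, proposed in [1] | $39/11\approx3.545$ |

*Table I. Second-order coefficient of the structural vulnerability for $k=0.22\,n$.*

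By (2), these differences change $\mathcal H^*$ by a relative amount of order $1/n$. This is the full extent to which the bound and the construction of [1] can be improved at this density.

## V. Conclusion

We studied the second-order term of the structural vulnerability of dense consensus networks. For integer average degree and $n/k\to\alpha\ge2$, its best coefficient is $\alpha-2+\Theta(1/\alpha)$, which is strictly smaller than that of random regular graphs. At density $11/50$, for all large sizes divisible by 100, the balanced Higman–Sims blow-up is the unique most robust network and the unique graph with the most spanning trees.

Two questions remain open. The first is whether the vulnerability bound in Theorem III.7 holds for every $m\ge1$, as it does for regular graphs. The second is whether Clebsch blow-ups are optimal at density $5/16$. The Clebsch graph satisfies the same Krein equality, but the estimates of Section III-B are not strong enough for its parameters.
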